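# A Sharp Rank Threshold for Approximating Switching Linear Dynamical Systems by Tensor Autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Switching linear dynamical systems (SLDSs) are compact models of time-varying dynamics, but inference in them is intractable. Switching autoregressive low-rank tensor (SALT) models allow exact inference and were proposed as a substitute. The theory behind that proposal covers only a single stable system with no switching. We determine the tensor rank needed when the system does switch. The critical rank $r_\star$ is the dimension, in observation space, of the span of the unstable subspaces of all products of the dynamics matrices. Below $r_\star$, a Kullback–Leibler error of $\epsilon$ per step requires $\epsilon^{-c}$ discrete states, whatever the number of lags. At rank $r_\star$, a fixed number of lags and $\mathrm{polylog}(1/\epsilon)$ states suffice, and the model also recovers the posterior over SLDS modes. Unstable modes and arbitrarily fast switching are allowed. For almost every system that is stable on average and has at least as many observed as latent dimensions, we also show that further rank and lags together save at most about one logarithmic factor.

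## 1 Introduction

An SLDS describes a time series through a low-dimensional latent state whose linear dynamics change with a hidden mode [2]. Its likelihood is a sum over exponentially many mode paths, and inference is hard in general [3]. An autoregressive hidden Markov model (ARHMM) regresses directly on past observations, so its likelihood and posterior can be computed exactly.

Lee, Warrington, Glaser and Linderman [1] linked the two classes through SALT models, which are ARHMMs with low-rank autoregressive tensors. They proved that one stable linear system is approximated by a tensor autoregression whose rank can be read from an eigenspectrum. They hypothesized that SALT approximates switching systems too, and tested this empirically. They also named two possible obstacles: unstable modes, and the transient that follows each switch.

We prove a quantitative form of this hypothesis and identify the rank it requires. The main observation is that discrete states and autoregression have different jobs. Discrete states represent a light-tailed latent variable very cheaply. They are expensive in directions that some sequence of modes amplifies, and autoregression must cancel exactly those directions. The result is a threshold at which the number of states drops from polynomial to polylogarithmic in the inverse error (Theorem 1).

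Instability is therefore the reason autoregression is needed. The second obstacle does have an unavoidable cost. For a generic SLDS with $D$ latent dimensions, about $\log^D(1/\epsilon)$ states are necessary at every rank and lag (Theorem 2).

## 2 Background

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|X\|_m=(\mathbb E|X|^m)^{1/m}$. The symbol $\circ$ is the outer product, and $\times_{2,3}$ contracts the last two indices of a tensor. Positive constants $c,c',\dots$, and those in $O(\cdot)$, may depend on the SLDS. They never depend on time, on the accuracy, or on the approximating model.

**Switching linear dynamical systems.** The mode $z_t$ is a Markov chain on $\{1,\dots,H\}$, and

$$x_t=A_{z_t}x_{t-1}+b_{z_t}+w_t\in\mathbb R^D,\qquad y_t=Cx_t+d+v_t\in\mathbb R^N .$$

Given the modes, the noises $w_t\sim\mathcal N(0,Q_{z_t})$ and $v_t\sim\mathcal N(0,R)$ are independent. The initial state $x_0$ is Gaussian and independent of everything else. Throughout, every $A_h$ is invertible, $Q_h$ and $R$ are positive definite, and all transition probabilities are at least $\pi_{\min}>0$. We write $p$ for the law of the SLDS and $A_{t:s}=A_{z_t}\cdots A_{z_{s+1}}$.

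**Stability.** The joint spectral radius is $\rho=\lim_l\max\|A_{h_l}\cdots A_{h_1}\|^{1/l}$. The dynamics are *uniformly stable* if $\rho<1$. They are *stable on average* if, for some $s>0$ and $\lambda<1$,

$$\sup_t\ \mathbb E\|A_{t+l:t}\|^s=O(\lambda^l).\tag{1}$$

The case $s=2$ is *mean-square stability*. Both conditions allow unstable modes, which typically give $x_t$ power-law tails [4].

**SALT models.** A SALT model $q$ has a Markov chain $s_t$ on $K$ states and emissions

$$y_t\sim\mathcal N\big(\mathscr A^{(s_t)}\times_{2,3}y_{t-1:t-L}+\beta^{(s_t)},\ \Sigma^{(s_t)}\big),\qquad \mathscr A^{(k)}\in\mathbb R^{N\times N\times L},$$

with $y_t=0$ for $t\le0$. It has rank $r$ if each tensor has a Tucker or CP factorization of rank at most $r$. Our lower bounds allow Tucker factorizations and our constructions use CP, so the results hold for both. Rank zero gives a Gaussian hidden Markov model. We call a model *recurrent* if its transition probabilities may depend arbitrarily on past observations.

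In all cases $q(y_t\mid y_{<t})$ is a mixture of $K$ Gaussians with fixed covariances. Each component mean is affine in the past and stays in a fixed affine subspace of dimension at most $r$.

**Approximation error.** The excess log loss at time $t$ is

$$\mathrm{KL}_t=\mathbb E_p\,\mathrm{KL}\big(p(y_t\mid y_{<t})\,\|\,q(y_t\mid y_{<t})\big).$$

These losses sum to $\mathrm{KL}(p(y_{1:T})\|q(y_{1:T}))$. Let $K_r(\epsilon)$ be the least number of states of a rank-$r$ model, with any number of lags, such that $\liminf_T T^{-1}\sum_{t\le T}\mathrm{KL}_t\le\epsilon$.

## 3 The Critical Rank

### 3.1 The Unstable Span

For a real matrix $S$, let $E^u(S)$ be its spectral subspace for the eigenvalues of modulus greater than one. Define

$$\mathcal V=\sum_{l\ge1}\ \sum_{h_1,\dots,h_l}E^u(A_{h_l}\cdots A_{h_1}),\qquad D_\star=\dim\mathcal V,\qquad r_\star=\dim C\mathcal V .$$

We call $\mathcal V$ the *unstable span*. It is invariant under every $A_h$ (Lemma 1), so the modes induce *quotient dynamics* on $\mathbb R^D/\mathcal V$.

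We say that $\mathcal V$ is *observable* if either of the following holds:

- $C$ is injective on $\mathcal V$.
- For some $\nu\in\mathbb R^N$ and every mode path, the numbers $\nu^\top CA_{s:0}x$ for $0\le s<D_\star$ determine $x\in\mathcal V$.

The first case covers every SLDS whose emission matrix has full column rank. The second allows $N<D_\star$.

### 3.2 The Threshold

**Theorem 1 (Rank Threshold).** *Consider an SLDS that is stable on average and whose unstable span is observable. The following hold for all sufficiently small $\epsilon$.*

*(a) If $r<r_\star$, then $K_r(\epsilon)\ge\epsilon^{-c}$. This also holds for recurrent models.*

*(b) If $r\ge r_\star$, then $K_r(\epsilon)=O(\log^a(1/\epsilon))$ with $a=(D+1)^2$. If the quotient dynamics are uniformly stable, one can take $a=D+1$. If in addition $\mathcal V=\{0\}$ or recurrence is allowed, one can take $a=D$. The model has $D_\star$ lags, each of its states carries a mode label, and*

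$$\mathrm{KL}\big(p(z_{1:T},y_{1:T})\,\|\,q(z_{1:T},y_{1:T})\big)\le\epsilon T\quad\text{for all }T.\tag{2}$$

*(c) If the SLDS is mean-square stable, then $K_0(\epsilon)\le\epsilon^{-c'}$, so the growth in (a) is polynomial.*

*Proof.* We outline the argument here; Appendices A–C give it in full. For (b), a rank-$r_\star$ autoregression predicts noiseless motion in $\mathcal V$ exactly. Its error has light tails and is driven by a hidden Gaussian variable of dimension $D+1$. Restricting that variable to a lattice costs exponentially little.

For (a), each state of a lower-rank model misses a direction in $C\mathcal V$. We construct a single mode sequence of length $O(\log K)$ that amplifies all $K$ missed directions. This sequence occurs with probability $K^{-O(1)}$, and afterwards every state predicts badly. ∎

### 3.3 Beyond the Threshold

Call an SLDS *nondegenerate* if $C$ has full column rank, $H\ge2$, $A_1-A_2$ is invertible, and the $H^2$ matrices

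$$M_{hh'}=Q_h^{-1}+A_{h'}^\top Q_{h'}^{-1}A_{h'}$$

are distinct.

**Theorem 2 (Lower Bound at Every Rank).** *Consider a nondegenerate SLDS that is stable on average. For all sufficiently small $\epsilon$ and every rank $r$, with or without recurrence,*

$$K_r(\epsilon)\ \ge\ c\left(\frac{\log(1/\epsilon)}{(\log\log(1/\epsilon))^3}\right)^{D}.$$

*Proof.* The full proof is in Appendix D. Perturb the last $O(\log K)$ observations slightly. The model's predictions stay near a space of dimension $O(K\log^DK)$, so some Gaussian-weighted polynomial of degree $O(K^{1/D}\log K)$ nearly annihilates them. In the SLDS, the same perturbations isolate every recent mode sequence. We show that no polynomial of this degree nearly annihilates the predictions of all these sequences. ∎

## 4 Related Work

**Autoregressive approximation of linear systems.** Proposition 1 of [1] bounds the error in the predictive mean of one stable system. Ran-Milo, Assos and Hazan [5] use a short autoregression to cancel the unstable part of a time-invariant system, and handle the rest by other means. Our construction shares this division of labor. Under switching, however, the part to be cancelled cannot be read from the spectra of the modes (Section 5.2). We also prove that cancelling it is necessary.

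**Tractable substitutes for SLDSs.** Classical switching filters merge Gaussian components at each step [6, 7]. Petetin and Desbouvries [8] build exactly solvable models by cancelling the latent state with one autoregressive term. Their models match the one-step transition and emission laws of an SLDS, whereas (2) controls the law of the whole trajectory.

**Discretization and finite mixtures.** Replacing a latent state by a grid is an old idea [9], with convergence theory in [10, 11]. Lemma 4 combines it with the exponential accuracy of the trapezoidal rule [12]. Ma, Wu and Yang [13] find optimal rates for approximating one Gaussian location mixture. Their lower bound uses moment matrices and fixes the variance, while our competitors have arbitrary covariances and moving means. Feng and Meng [14] use the chain rule to bound the state count of generators whose state is determined by their output.

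**Mathematical tools.** The growth bound in Lemma 1 is classical [15], and the cone arguments follow standard methods for matrix semigroups [16]. Theorem 2 draws on the partial derivative method [17], Schwarz lemmas for product sets [18], and descent on a doubling index [19].

## 5 Consequences

### 5.1 Almost Every SLDS

Fix $H\ge2$, the dimensions and the transition matrix. For Lebesgue-almost every choice of the other parameters, the $A_h$ have no common proper nonzero invariant subspace. By homogeneity, also $\rho\ne1$ almost everywhere. Lemma 1 then gives $\mathcal V=\{0\}$ if $\rho<1$ and $\mathcal V=\mathbb R^D$ if $\rho>1$.

Observability fails only on a null set. The relevant determinants are nonzero polynomials, as one sees by taking all $A_h$ equal to a matrix observable from $\nu^\top C$. Hence, generically,

$$r_\star=0\ \text{ if }\rho<1,\qquad r_\star=\min(N,D)\ \text{ if }\rho>1 .$$

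When $N\ge D$, nondegeneracy is also generic, and the two theorems give Table 1.

| Model | $\rho<1$ | $\rho>1$ |
|---|---|---|
| Rank $r<D$ | $\log^{D+o(1)}(1/\epsilon)$ | $\epsilon^{-\Theta(1)}$ |
| Rank $r\ge D$ | $\log^{D+o(1)}(1/\epsilon)$ | between $\log^{D-o(1)}(1/\epsilon)$ and $O(\log^{D+1}(1/\epsilon))$ |
| Rank $r\ge D$, recurrent | $\log^{D+o(1)}(1/\epsilon)$ | $\log^{D+o(1)}(1/\epsilon)$ |

*Table 1: States needed for almost every mean-square stable SLDS with $N\ge D$.*

### 5.2 Stable Modes Can Require Full Rank

Take $C=I$, independent uniform modes, and

$$A_1=0.45\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad A_2=A_1^\top .$$

Both modes are stable. The second-moment map has spectral radius $0.45^2(2+\sqrt5)<1$, so the system is mean-square stable. All products have determinant below one, so none has two unstable eigenvalues.

Yet $A_1A_2$ and $A_2A_1$ both have the eigenvalue $0.45^2(3+2\sqrt2)>1$, with different eigenvectors. Thus $r_\star=2$. Rank one needs polynomially many states, while rank two needs $O(\log^3(1/\epsilon))$.

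### 5.3 Segmentation

Set $\epsilon=\delta/T$ in (2). The chain rule gives

$$\mathbb E_p\,\mathrm{KL}\big(p(z_{1:T}\mid y_{1:T})\,\|\,q(z_{1:T}\mid y_{1:T})\big)\le\delta .$$

Forward–backward inference at the critical rank therefore approximates the posterior over entire mode paths in $T\,\mathrm{polylog}(T/\delta)$ arithmetic operations.

Conversely, the appendices prove both lower bounds at every time $t\ge c\log K$. Losing at most one nat on a recording of length $T$ thus requires $T^{c}$ states below the critical rank. For a nondegenerate system it requires $(\log T)^{D-o(1)}$ states at any rank, even if there are only two modes. This quantifies one way in which likelihood can favor more states than there are true regimes [20].

## 6 Discussion

The unstable span determines the rank at which SALT becomes an efficient substitute for an SLDS. Neither longer lags nor recurrent transitions compensate for a rank below this value.

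Several questions remain open. We have not determined the polynomial exponent below the threshold. For nonrecurrent models with $\rho>1$, Table 1 leaves a gap between the exponents $D$ and $D+1$. Our results concern a fixed system as $\epsilon\to0$, and the constants can grow rapidly with $D$. They establish what SALT can represent, and do not show that expectation-maximization finds that representation.

# Supplementary Materials

- **Appendix A:** Structure of the unstable span.
- **Appendix B:** Approximation at the critical rank.
- **Appendix C:** The lower bound below the critical rank.
- **Appendix D:** The lower bound at every rank.

An invertible affine change of the observations preserves ranks and divergences, so we assume $d=0$ and $R=I$.

## A Structure of the Unstable Span

We use two standard facts [16]. The Zariski closure $G$, within the general linear group, of a semigroup $\mathcal S$ of invertible matrices is a group. Its identity component $G^\circ$ is an irreducible, Zariski-open subgroup of finite index. Consequently $\mathcal S\cap G^\circ$ contains a power of each element of $\mathcal S$, and its intersection with any nonempty Zariski-open subset of $G^\circ$ is dense in $G^\circ$.

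Let $P$ be the spectral projector onto $E^u(S)$, and define the cone $\mathcal C_\eta=\{x:|x-Px|\le\eta|Px|\}$. Powers of $S$ expand exponentially on the range of $P$ and grow at most polynomially on its kernel. Hence, for a fixed matrix $g$, fixed $c,\eta>0$ and all large $n$,

$$|Pgx|\ge c|x|\quad\Longrightarrow\quad S^ngx\in\mathcal C_\eta\ \text{ and }\ |S^ngx|\ge2|x|.\tag{3}$$

Call $g$ *transversal* if $Pg$ is injective on $E^u(S)$. This is a Zariski-open condition. For transversal $g$ and small $c,\eta$, the hypothesis of (3) holds throughout $\mathcal C_\eta$.

**Lemma 1.** *$\mathcal V$ is invariant under every $A_h$. Products of $l$ quotient matrices have norm $O((1+l)^{D-1})$.*

*Proof.* Let $\mathcal S$ be generated by the $A_h$, and take $S\in\mathcal S$ and $x\in E^u(S)$. Since $A_h^{-1}\in G$, some $g\in\mathcal S$ makes $gA_h$ transversal. For small $\eta$ and large $n$, the matrix $M=S^ngA_h$ maps $\mathcal C_\eta$ into itself and at least doubles norms there.

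The subspace $M^jE^u(S)$ lies in the cone, so $P$ maps it bijectively onto $E^u(S)$. Let $x_j$ be its element with $Px_j=x$. Then $|x_j-x|\le\eta|x|$, and $|M^{-i}x_j|\le2^{-i}|x_j|$ for $i\le j$. Any limit point $x'$ of the $x_j$ therefore lies in $E^u(M)$. It follows that $A_hx'\in E^u(A_hS^ng)\subset\mathcal V$. Letting $\eta\to0$ gives $A_hx\in\mathcal V$.

On the quotient, all products have spectral radius at most one. Put the quotient matrices in simultaneous block triangular form over $\mathbb C$, with irreducible diagonal blocks. Within one block, the products span the full matrix algebra by Burnside's theorem, and $|\operatorname{tr}(SS')|\le D$ for any two products. Letting $S'$ run through a basis shows that these products are bounded.

Now expand a product of $l$ matrices into block diagonal and strictly triangular parts. Terms with $D$ or more strictly triangular factors vanish. The other $O((1+l)^{D-1})$ terms are bounded. ∎

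**Lemma 2 (Simultaneous Amplification).** *Given $J\ge2$ linear functionals on $\mathcal V$, each of norm at least $1/J$, there are modes $h_1,\dots,h_l$ with $l=O(\log J)$ such that each functional $\varphi$ satisfies $\|\varphi A_{h_1}\cdots A_{h_i}\|\ge J^4$ for some $i\le l$.*

*Proof.* Let $\mathcal S$ now be generated by the maps $\varphi\mapsto\varphi A_h$ on the dual space $\mathcal V^*$. The kernel of the unstable projector of such a product is the annihilator of the corresponding unstable subspace of $\mathcal V$. By the definition of $\mathcal V$, there are thus $S_1,\dots,S_m\in\mathcal S$ whose unstable projectors $P_i$ are nonzero and have no common kernel. Passing to powers, we may assume $S_i\in G^\circ$. Set

$$Y_i=\{\varphi:P_ig\varphi=0\text{ for all }g\in G^\circ\}.$$

These subspaces are $G^\circ$-invariant and intersect in $\{0\}$. Each given functional therefore has norm at least $c/J$ in some quotient $\mathcal V^*/Y_i$. Assign it to that $i$.

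We proceed in $m$ stages, each applying $O(\log J)$ elements from a fixed finite subset of $\mathcal S\cap G^\circ$. In stage $i$ we work in $\mathcal V^*/Y_i$. At its start, the assigned functionals have norm at least $J^{-O(1)}$, because the maps applied earlier are invertible on this quotient.

The transversal elements of $\mathcal S\cap G^\circ$ are dense in $G^\circ$. So finitely many of them, $g_1,\dots,g_k$, satisfy $\bigcap_j\ker P_ig_j=Y_i$. By compactness, every vector of the quotient satisfies the hypothesis of (3) for *some* $g_j$, with a uniform $c$. Vectors in a thin cone satisfy it for *every* $g_j$. Fix $n$ so that (3) holds for all $j$.

At each step, apply the map $S_i^ng_j$ that moves the most assigned functionals into the cone. At least a fraction $1/k$ of those outside enter, and none leave. After $O(\log J)$ steps all are inside, with norms still at least $J^{-O(1)}$. Each further step doubles their norms, so another $O(\log J)$ steps bring them to $J^4$. ∎

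## B Approximation at the Critical Rank

**Lemma 3.** *Suppose $D_\star\ge1$. There are a finite Markov chain $\alpha_t$ that determines $z_t$, periodic unit vectors $\nu_t\in\mathbb R^N$, and bases $a_{t,1},\dots,a_{t,D_\star}$ of $\mathcal V$ such that*

$$\hat x_t=\sum_{l=1}^{D_\star}a_{t,l}\,\nu_{t-l}^\top y_{t-l}$$

*has coefficients determined by $\alpha_t$ and the following properties.*

*(i) The autoregressive tensor of $C\hat x_t$ has CP rank at most $r_\star$.*

*(ii) $\hat x_{t+1}=A_{z_{t+1}}\hat x_t+a_{t+1,1}\nu_t^\top(y_t-C\hat x_t)$.*

*(iii) The error $e_t=x_t-\hat x_t$ satisfies $\sup_t\|e_t\|_m=O(m^{D+1/2})$ for $m\ge2$. The bound is $O(m^{1/2})$ if the quotient dynamics are uniformly stable.*

*Part (iii) also holds for $\mathcal V=\{0\}$, with $\hat x_t=0$.*

*Proof.* Write $n=D_\star$, and set $z_s=1$ for $s\le0$. We choose $\nu_s$ of period $n$ so that, for all $t$ and all mode paths, the functionals

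$$x\mapsto\nu_s^\top CA_{t:s}^{-1}x,\qquad s=t-1,\dots,t-n,\tag{4}$$

form a basis of $\mathcal V^*$. If $C$ is injective on $\mathcal V$, each of the finitely many determinants involved is a nonzero multilinear function of $\nu_1,\dots,\nu_n$, so a generic choice works. In the second case of observability, take $\nu_s=\nu/|\nu|$.

Let $(a_{t,l})_l$ be the dual basis, and put $\alpha_t=(t\bmod n,\ \min(t,n+1),\ z_{t-n+1:t})$. The second entry lets us omit the terms with $t-l\le0$.

(i) The tensor is $\sum_l Ca_{t,l}\circ\nu_{t-l}\circ\mathbf e_l$, where $\mathbf e_l$ is a coordinate vector. In the first case this has $n=r_\star$ terms. In the second, $\nu_s$ is constant, and expanding $Ca_{t,l}$ in a basis of $C\mathcal V$ leaves $r_\star$ terms.

(ii) Both sides lie in $\mathcal V$ and agree under each functional (4) at time $t+1$.

(iii) Let $\bar x_t$ be the component of $x_t$ orthogonal to $\mathcal V$. It follows the quotient dynamics $\bar A$. We may take $s\le1$ in (1). Combining (1) with Lemma 1 gives

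$$\big(\mathbb E\|\bar A_{t:t-l}\|^m\big)^{1/m}=O\big((1+l)^{D-1}\lambda^{l/m}\big),$$

whose sum over $l$ is $O(m^D)$. Under uniform stability the sum is $O(1)$. The inputs are Gaussian given the modes, so $\|\bar x_t\|_m$ is at most $O(\sqrt m)$ times this sum.

For $t>n$, the predictor is exact on the noiseless linear trajectory started from $x_{t-n}-\bar x_{t-n}\in\mathcal V$. Hence

$$|e_t|=O\Big(1+|\bar x_{t-n}|+\sum_{s=t-n}^t(|w_s|+|v_s|)\Big).$$

For $t\le n$, $e_t$ is a finite Gaussian mixture. This proves (iii). ∎

**Lemma 4 (Discretization).** *Let $\alpha_t$ be a finite Markov chain and $y_t=\mathscr A^{(\alpha_t)}\times_{2,3}y_{t-1:t-L}+\tilde y_t$, where $\xi_t\in\mathbb R^{D'}$ and*

$$\tilde y_t\sim\mathcal N(E_{\alpha_t}\xi_t,\Sigma_{\alpha_t}),\qquad \xi_{t+1}\sim\mathcal N(F_{\alpha_{t+1}}\xi_t+G_{\alpha_{t+1}}\tilde y_t+f_{\alpha_{t+1}},W_{\alpha_{t+1}}).$$

*Assume that $\xi_1$ is Gaussian given $\alpha_1$ and that all covariances are positive definite. Put $\mu_m=\sup_t\|\xi_t\|_m$. For small $\eta>0$, $M\ge1/\eta$ and $m\ge2$, there is a model with the same tensors and $O((M/\eta)^{D'})$ states whose divergence on $(\alpha_{1:T},y_{1:T})$ is*

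$$T\cdot O\big(e^{-c/\eta^2}+M^2(2\mu_m/M)^m\big).$$

*The constants do not depend on $\eta$, $M$ or $m$. The model is nonrecurrent if every $G_\alpha=0$.*

*Proof.* Split off a small part of the noise in $\xi_t$, writing $\xi_t=\zeta_t+\tau Z_t$ with $Z_t$ standard normal and $\tau>0$ fixed. The process is generated by the kernel

$$(\alpha_t,\zeta_t)\to(\tilde y_t,\alpha_{t+1},\zeta_{t+1}),$$

which integrates over $\xi_t$. Define $q$ by instead drawing $\xi_t$ from $\mathcal G=\eta\mathbb Z^{D'}\cap[-M,M]^{D'}$, with probabilities $\eta^{D'}\mathcal N(g;\zeta_t,\tau^2I)/\mathcal Z(\zeta_t)$. Integrating out $\zeta$ leaves a model with states $(\alpha_t,\xi_t)$. Its transitions depend on the observations only through $G$.

Let $\bar\xi$ and $\bar W$ be the true conditional mean and covariance of $\xi_t$, given the input and output of the kernel. The matrix $\bar W$ takes finitely many positive definite values. By Bayes' rule, the ratio of the new kernel density to the true one is

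$$\mathcal Z(\zeta_t)^{-1}\,\eta^{D'}\sum_{g\in\mathcal G}\mathcal N(g;\bar\xi,\bar W).\tag{5}$$

By Poisson summation, the Riemann sum of a fixed Gaussian density over the whole lattice is $1+O(e^{-c/\eta^2})$, uniformly in its mean. In particular $\mathcal Z\le1+O(e^{-c/\eta^2})$.

If $|\bar\xi|\le M/2$, the omitted lattice points contribute $O(e^{-cM^2})$, so minus the logarithm of (5) is at most $O(e^{-c/\eta^2})$. Otherwise, the term $g=0$ bounds it by $O(\log(1/\eta)+|\bar\xi|^2)=O(|\bar\xi|^2)$. Jensen's inequality gives

$$\mathbb E\big[|\bar\xi|^2;\ |\bar\xi|>M/2\big]\le\mu_m^m(M/2)^{2-m}.$$

Sum over time with the chain rule, and then marginalize out $\zeta$. ∎

**Proof of Theorem 1(b).** If $\mathcal V=\{0\}$, take $\xi_t=x_t$ and zero tensors. Otherwise let $\tilde y_t=y_t-C\hat x_t$, and abbreviate $a=a_{t+1,1}$. Lemma 3(ii) gives

$$\tilde y_t=Ce_t+v_t,\qquad e_{t+1}=A_{z_{t+1}}e_t-a\nu_t^\top\tilde y_t+b_{z_{t+1}}+w_{t+1}.$$

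This is the recurrent form of Lemma 4, with $\xi_t=e_t$ and $D'=D$.

To remove recurrence, substitute the first equation into the second. The noise pair becomes $(v_t,\ w_{t+1}-a\nu_t^\top v_t)$, and these pairs are independent over time given the modes. Replace each pair by

$$\big(\theta\nu_t\chi_t+\tilde v_t,\ \ \tilde w_{t+1}-\theta^{-1}a\chi_t\big),$$

where the following variables are independent given the modes:

$$\chi_t\sim\mathcal N(0,1),\quad \tilde v_t\sim\mathcal N(0,I-\theta^2\nu_t\nu_t^\top),\quad \tilde w_{t+1}\sim\mathcal N\big(0,Q_{z_{t+1}}-(\theta^{-2}-1)aa^\top\big).$$

For $\theta<1$ close to one, all these covariances are positive definite. Both pairs have variances $I$ and $Q_{z_{t+1}}+aa^\top$ and cross-covariance $-\nu_ta^\top$, so the law is unchanged. Now $\xi_t=(e_t,\chi_t)$ satisfies Lemma 4 with $G=0$ and $D'=D+1$.

In each case take $m=2\log(1/\epsilon)$, let $\eta$ be a small multiple of $m^{-1/2}$, and set $M=2e\mu_m+1/\eta$. The error per step is $O(M^2\epsilon^2)\le\epsilon$. By Lemma 3(iii), $M/\eta=O(m^{D+1})$ in general, and $M/\eta=O(m)$ under uniform stability of the quotient. This gives the stated exponents. ∎

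**Proof of Theorem 1(c).** Products of $l$ matrices have norm at most $e^{O(l)}$. Hence (1) with $s=2$ implies (1) with $s=m$ for some $m>2$, and $\sup_t\|x_t\|_m<\infty$. Apply Lemma 4 with $\xi_t=x_t$, zero tensors, $\eta$ as above, and $M$ a large multiple of $\epsilon^{-1/(m-2)}$. ∎

## C The Lower Bound Below the Critical Rank

We prove Theorem 1(a) in the following stronger form.

**Proposition 1.** *Under the hypotheses of Theorem 1, every model with $K\ge2$ states and rank $r<r_\star$ has $\mathrm{KL}_t\ge K^{-O(1)}$ for all $t\ge c\log K$.*

*Proof.* By adding unused states we may assume that $K$ is large. Since $r<\dim C\mathcal V$, each state $k$ has a unit vector $u_k\in C\mathcal V$ such that the inner product of $u_k$ with the state's mean is a constant $\kappa_k$.

Write $n=D_\star$. For $\omega\in\{1,\dots,H\}^n$, let $\hat y^\omega$ be the prediction $C\hat x_t$ of Lemma 3, computed as though $z_{t-n+1:t}=\omega$. It is a function of $y_{<t}$. Let $\mathcal B$ be the union of the balls of radius $K$ around these predictions, and define the event

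$$\mathcal F=\{|u_k^\top\hat y^\omega-\kappa_k|\ge K^2\text{ for all }k,\omega\}.$$

A scalar Gaussian density of any variance is at most $1/x$ at distance $x$ from its mean. On $\mathcal F$, therefore, $q(\mathcal B\mid y_{<t})\le2H^n/(K-1)\le1/2$. By Lemma 3(iii), $p(y_t\notin\mathcal B)$ decays faster than every power of $K$. The expected total variation distance between the two predictive laws is at least

$$\tfrac12\,p(\mathcal F)-p(y_t\notin\mathcal B).$$

By Pinsker's inequality, it remains to show $p(\mathcal F)\ge K^{-O(1)}$.

Fix $z_{t-n+1}=\dots=z_{t-1}=1$. Given the modes, $u_k^\top\hat y^\omega$ is then a linear functional $\varphi_{k,\omega}$ of $x_{t-n}$ plus an independent term. On $\mathcal V$ this functional is $u_k^\top C\,T_\omega$, where $T_\omega$ is one of finitely many automorphisms of $\mathcal V$, because (4) is always a basis. Its norm on $\mathcal V$ is thus bounded below by a constant.

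Apply Lemma 2 to these $KH^n$ functionals, and also fix $z_{t-n}=h_1$, $z_{t-n-1}=h_2$, and so on. All the prescribed modes occur with probability at least $\pi_{\min}^{l+n}=K^{-O(1)}$.

Given any such mode path, each $u_k^\top\hat y^\omega$ is Gaussian. Its coefficient on some $w_{t-n-i}$ has norm at least $K^4$, so its standard deviation is at least $cK^4$. Each inequality defining $\mathcal F$ then fails with probability $O(K^{-2})$. By a union bound, $\mathcal F$ has conditional probability at least $1/2$. ∎

## D The Lower Bound at Every Rank

Theorem 2 follows by inverting the next bound.

**Proposition 2.** *Under the hypotheses of Theorem 2, every model with $K\ge2$ states has $\mathrm{KL}_t\ge\exp(-O(K^{1/D}\log^3K))$ for all $t\ge c\log K$.*

Linear changes of coordinates, which preserve nondegeneracy, bring the observations to the form $(x_t+v_t,\ v_t')$. Here $v_t$ and $v_t'$ are independent standard normal vectors. We will condition on the past of $v'$ and marginalize its current value, so we write $y_t=x_t+v_t\in\mathbb R^D$.

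By (1), $x_t$ has a uniformly bounded moment of some positive order. Fix $\rho_0$ with $\sup_tp(|x_t|>\rho_0)\le1/8$. Call a law of $(z_0,x_0)$ *admissible* if it gives $\{|x_0|\le\rho_0\}$ probability at least $1/2$.

Let $\gamma$ be the standard normal density on $\mathbb R^D$. For the SLDS started from an admissible law, an even length $\ell$, and observations $u=(u_0,\dots,u_{\ell-1})$, define

$$\langle X\rangle_u=\mathbb E\Big[X\,e^{-|x_\ell|^2/4}\prod_{s=0}^{\ell-1}\gamma(u_s-x_s)\Big].$$

For a polynomial $f$, let $\|f\|_{g,R}$ be its maximum modulus on the complex polydisc with center $g$ and radius $R$. Write $\|f\|=\|f\|_{0,1}$. The coefficients of $f$ are bounded by $\|f\|$, and $\|f\|_{0,R}\le R^{\deg f}\|f\|$ for $R\ge1$.

### D.1 Polynomials Isolate Mode Sequences

**Lemma 5.** *There is a constant $d_0$ with the following property. For every $u$ and every mode sequence $\omega$ of length $\ell$, some polynomial $\Psi(x_0,\dots,x_\ell)$ satisfies*

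$$\langle\Psi\,f(x_\ell)\rangle_u=\langle\mathbf 1\{z_{1:\ell}=\omega\}f(x_\ell)\rangle_u\quad\text{for all polynomials }f.$$

*It has total degree at most $d_0\ell$ and degree at most $d_0$ in $x_\ell$. Its coefficients have absolute sum at most $(2+|u|)^{O(\ell)}$.*

*Proof.* First fix distinct variances $s_1,\dots,s_m$. We construct polynomials $\psi_i(X,\mu_1,\dots,\mu_m)$ with $\mathbb E\psi_i=\delta_{ik}$ whenever $X\sim\mathcal N(\mu_k,s_k)$.

Put $g_k(\tau)=e^{\mu_k\tau+s_k\tau^2/2}$. The matrix $(g_k^{(a)}/g_k)$, with $0\le a<m$, has entries polynomial in $\tau$ and $\mu$. Its determinant $V$ has degree $\binom m2$ in $\tau$. The leading coefficient is the Vandermonde determinant of the $s_k$, which is nonzero and independent of $\mu$. Its cofactors $V_{ai}$ satisfy

$$g_i^{-1}\sum_aV_{ai}\,g_k^{(a)}=V\delta_{ik}.$$

Differentiate $\binom m2$ times at $\tau=0$. The right side becomes a nonzero constant times $\delta_{ik}$. The left side becomes a combination of the moments $g_k^{(b)}(0)=\mathbb EX^b$, with coefficients that are polynomial in $\mu$ and do not depend on $k$. This defines $\psi_i$.

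Under the normalized weight $\langle\cdot\rangle_u$, condition on all modes and all even-time states. The odd-time states are then independent Gaussians. The state $x_s$ has precision $I+M_{z_sz_{s+1}}$. Its mean is an affine function of $(x_{s-1},x_{s+1},u_s)$ determined by $(z_s,z_{s+1})$.

By nondegeneracy, some scalar projection of $x_s$ has a different variance for each of the $H^2$ mode pairs. Apply the construction to that projection, substituting the $H^2$ possible means for $\mu$. The resulting polynomial has conditional expectation $\mathbf 1\{z_{s:s+1}=\omega_{s:s+1}\}$. Let $\Psi$ be the product over odd $s$. ∎

### D.2 Some Mode Sequence Detects Every Polynomial

**Lemma 6.** *Let $\mathcal I\subset[-\frac12,\frac12]$ have $m\ge2$ points. For all sufficiently large $\Lambda$ and every nonzero polynomial $F$ on $\mathbb C^D$, some $g\in\mathcal I^D$ satisfies*

$$\log\frac{\|F\|}{\|F\|_{g,1/\Lambda}}\le\big((1-1/m)^{-D}-1\big)\log\frac{\|F\|_{0,\Lambda}}{\|F\|}.$$

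*Proof.* In one variable, suppose $|F|\le1$ on the disc of radius $\Lambda$, and $|F|\le e^{-b}$ on the discs of radius $1/\Lambda$ around $\mathcal I$, with $b\ge0$. The polynomial $W(\zeta)=\prod_{g\in\mathcal I}(\zeta-g)$ has modulus at least $(\Lambda/2)^m$ on the large circle and at least $c/\Lambda$ on the small ones. Between these circles, the maximum principle gives

$$\log|F|\le-b\,\frac{\log\big((\Lambda/2)^m/|W|\big)}{\log\big((\Lambda/2)^m\Lambda/c\big)}.$$

On the unit disc $|W|\le2^m$, so the fraction is at least $m/(m+1)-o(1)\ge1-1/m$.

In $D$ variables, normalize $\|F\|_{0,\Lambda}=1$ and apply this to one coordinate at a time. We obtain $\log\|F\|\le(1-1/m)^D\log\max_g\|F\|_{g,1/\Lambda}$, which is the claim. ∎

**Lemma 7.** *For each large $n$ there are an even $\ell=\Theta(\log n)$ and a cube $\mathcal U\subset\mathbb R^{D\ell}$ of side two, whose points have entries $O(\sqrt n)$, with the following property. For every admissible initial law, every $u\in\mathcal U$, and every real polynomial $f$ with $\deg f\le n$ and $\|f\|=1$, some mode sequence $\omega$ satisfies*

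$$|\langle\mathbf 1\{z_{1:\ell}=\omega\}f(x_\ell)\rangle_u|\ge e^{-O(n\log n)}.$$

*Proof.* We choose $\omega$ backward in time, one block at a time.

**Backward recursion.** Given the modes and $x_s=x$, the expectation of the factors of the weight from time $s$ onward is

$$\kappa_s\exp(-\tfrac12x^\top J_sx+\eta_s^\top x).$$

Here $J_\ell=I/2$ and $\eta_\ell=0$. With $A,b,Q$ taken from mode $\omega_s$ and $\Gamma_s=(I+QJ_s)^{-1}A$, Gaussian integration gives

$$J_{s-1}=I+A^\top(J_s^{-1}+Q)^{-1}A,\qquad \eta_{s-1}=u_{s-1}+\Gamma_s^\top(\eta_s-J_sb).\tag{6}$$

Under the weight, the states form a Gaussian Markov chain with slopes $\Gamma_s$. Let $f_s(x)$ be the weighted conditional expectation of $f(x_\ell)$ given $x_s=x$. It is a real polynomial of degree at most $n$, and it depends only on the modes after time $s$.

By (6), the matrices $J_s$, $J_s^{-1}$ and $\Gamma_s^{-1}$ are uniformly bounded, say $\|\Gamma_s^{-1}\|\le c_0$. Moreover, for some $\lambda<1$,

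$$\Gamma_s^\top J_s\Gamma_s\preceq J_{s-1}-I\preceq\lambda^2J_{s-1}.$$

A product of $l$ consecutive slopes thus has norm $O(\lambda^l)$. Two solutions with the same modes satisfy $J_{s-1}-J'_{s-1}=\Gamma_s^\top(J_s-J_s')\Gamma_s'$. Hence $l$ steps in mode 1 bring $J$ within $O(\lambda^l)$ of a fixed point $J_*\succeq I$.

**Constants.** Fix $a\ge2$ with $\lambda^{-a/2}>c_0$. Fix $m$ with $2a((1-1/m)^{-D}-1)\le1/2$, and a set $\mathcal I$ as in Lemma 6. Next choose a large even block length $B$, independent of $n$. Put

$$\Lambda=\lambda^{-B/2}\ge64,\qquad\sigma=3\Lambda^a\sqrt{nD},\qquad \ell=B\big(1+\lceil\log_2(n\log\Lambda)\rceil\big).$$

The notation $O_m(\cdot)$ denotes bounds that are uniform in $B$ and $n$.

**Placing the conditional means on a grid.** Label the times of one block $0,\dots,B$. For $x_0=0$, consider the quadratic form

$$\sum_{s=1}^B(x_s-A_{\omega_s}x_{s-1})^\top Q_{\omega_s}^{-1}(x_s-A_{\omega_s}x_{s-1})+\sum_{s=1}^{B-1}|x_s|^2+x_B^\top J_*x_B .$$

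Let $\Omega$ be its matrix when every mode is 1. Give each $g\in\mathcal I^D$ its own time $s(g)\in\{B-2,B-4,\dots,B-2m^D\}$. The *block $g$* uses mode 2 at that time and mode 1 elsewhere. Let $\Omega_g$ be its matrix. All these matrices have eigenvalues in $[1,O(1)]$, uniformly in $B$.

With $s=s(g)$, the difference $\Omega_g-\Omega$ involves only $(x_{s-1},x_s)$. It is nonsingular on these variables, because it equals $\operatorname{diag}(Q_2^{-1},-Q_1^{-1})$ in the coordinates $(x_s-A_2x_{s-1},\,x_s-A_1x_{s-1})$. These are valid coordinates since $A_1-A_2$ is invertible. Also, the covariance block

$$X_g=(\Omega_g^{-1})_{Bs}=\Gamma_B\cdots\Gamma_{s+1}(\Omega_g^{-1})_{ss}$$

has an inverse of norm $O_m(1)$.

The pairs $\{s(g)-1,s(g)\}$ are disjoint. We can therefore choose a single vector $x^*$, supported on these pairs and of norm $O_m(1)$, such that for every $g$ the vector $(\Omega_g-\Omega)x^*$ equals $-X_g^{-1}g$ at time $s(g)$ and vanishes elsewhere. Set $u^*=\Omega x^*$. Then

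$$(\Omega_g^{-1}u^*)_B=\big(x^*-\Omega_g^{-1}(\Omega_g-\Omega)x^*\big)_B=g.\tag{7}$$

The vector $u^*$ has norm $O_m(1)$ and is supported on the times $B-2m^D-2,\dots,B-1$. Extend it periodically, and let $\mathcal U=\sigma u^*+[-1,1]^{D\ell}$.

Every block begins with $B-O_m(1)$ steps of mode 1 on which $u^*=0$. So, for any sequence of blocks and any $u\in\mathcal U$, (6) shows that at each block boundary before time $\ell$,

$$\|J-J_*\|=O_m(\lambda^B),\qquad|\eta|=O_m(\sigma\lambda^B+1).\tag{8}$$

Consider block $g$ in any position but the last. Given a zero initial state, its weighted precision matrix is $\Omega_g+O_m(\lambda^B)$. Its linear term is $\sigma u^*+O_m(\sigma\lambda^B)$, plus a term bounded independently of $n$. By (7), for large $B$ and then large $n$, its final state given an initial state $x$ has law

$$\mathcal N(\sigma g'+\Gamma x,\ S),\qquad |g'-g|_\infty\le1/\Lambda,\quad S\preceq2I.\tag{9}$$

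Here $\|\Gamma\|=O(\Lambda^{-2})$ and $\|\Gamma^{-1}\|\le c_0^B$. For large $B$, $\Gamma$ maps the polydisc of radius $\Lambda$ into that of radius $1/8$, and the image of the unit polydisc contains that of radius $2\Lambda^{-a}$.

**The effect of smoothing.** Let $\deg F\le n$ and $\tilde F(\zeta)=\mathbb EF(\zeta+\sigma^{-1}S^{1/2}Z)$, with $Z$ standard normal. Then $F(\zeta)=\mathbb E\tilde F(\zeta+\mathrm i\sigma^{-1}S^{1/2}Z)$. The product Gauss–Hermite rule with $n$ nodes per coordinate evaluates both expectations exactly. Its weights are positive and its nodes lie in $[-2\sqrt n,2\sqrt n]^D$. By the choice of $\sigma$, for every center $\zeta$ and radius $R$,

$$\|\tilde F\|_{\zeta,R}\le\|F\|_{\zeta,R+\Lambda^{-a}},\qquad\|F\|_{\zeta,R}\le\|\tilde F\|_{\zeta,R+\Lambda^{-a}}.\tag{10}$$

**Descent.** Put $F_i(\zeta)=f_{\ell-iB}(\sigma\zeta)$ and $\iota_i=\log(\|F_i\|_{0,\Lambda}/\|F_i\|)$.

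Choose the last block arbitrarily. Its transition has offset $O(\sigma)$, covariance at most $2I$, and a slope with bounded inverse. Hence (10) gives $1=\|f\|\le\|F_1\|_{0,O(1)}$, so $\|F_1\|\ge e^{-O(n)}$. Also $\iota_1\le n\log\Lambda$.

Given $F_i$, let the preceding block be the $g$ supplied by Lemma 6. By (9), $F_{i+1}(\zeta)=\tilde F_i(g'+\Gamma\zeta)$. Then (10) yields

$$\|F_{i+1}\|_{0,\Lambda}\le\|F_i\|,\qquad\|F_{i+1}\|\ge\|F_i\|_{g',\Lambda^{-a}}.$$

By Hadamard's three-circle theorem, $\log\|F_i\|_{g',R}$ is convex in $\log R$. Apply this at the radii $\Lambda^{-a}$, $2/\Lambda$ and $1/4$, using $\|F_i\|_{g',1/4}\le\|F_i\|$ and $\|F_i\|_{g',2/\Lambda}\ge\|F_i\|_{g,1/\Lambda}$. We obtain

$$\log\frac{\|F_i\|}{\|F_i\|_{g',\Lambda^{-a}}}\le2a\log\frac{\|F_i\|}{\|F_i\|_{g,1/\Lambda}}\le\frac{\iota_i}2 .$$

Thus $\iota_{i+1}\le\iota_i/2$ and $\|F_{i+1}\|\ge e^{-\iota_i/2}\|F_i\|$.

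At time zero, $F(\zeta)=f_0(\sigma\zeta)$ therefore satisfies $\|F\|\ge e^{-O(n)}$ and $\|F\|_{0,\Lambda}\le e\|F\|$. The Schwarz lemma gives $|F-F(0)|\le2e\|F\|/\Lambda$ on the unit polydisc. So on the real ball $|x|\le\sigma$, the polynomial $f_0$ has constant sign and modulus at least $\|F\|/2$.

**Integration.** The quantity to be bounded is $\kappa_0$, times a product of $\ell-1$ transition probabilities, times

$$\mathbb E\big[p(z_1=\omega_1\mid z_0)\,e^{-x_0^\top J_0x_0/2+\eta_0^\top x_0}f_0(x_0)\big].$$

Restricting all states to the unit ball shows that $\kappa_0\ge e^{-O(\sigma^2\ell)}=e^{-O(n\log n)}$. We have $J_0\succeq I$, and $|\eta_0|\le\sigma/4$ by (8).

By admissibility and the constant sign, the ball $|x_0|\le\sigma$ contributes at least $e^{-O(\sigma)}\|F\|$ in modulus. Outside it, the integrand is at most

$$\|F\|\,(|x_0|/\sigma)^ne^{-|x_0|^2/4}\le\|F\|e^{-\sigma^2/4},$$

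because $\sigma^2\ge2n$. The first contribution dominates, and the lemma follows. ∎

### D.3 Proof of Proposition 2

We may assume that $K$ is large. Put

$$n=\lceil c_1K^{1/D}\log K\rceil,\qquad j=d_0\ell,\qquad\delta=e^{-c_2n\log n},$$

where $\ell$ and $\mathcal U$ come from Lemma 7 and $c_1,c_2$ are large constants. We write $\mathcal E$ for any factor $e^{O(n\log n)}$ whose constant does not depend on $c_2$.

Fix $t>\ell$, and let $\Delta$ be the expected $L^1$ distance between the two predictive laws of $y_t$. Suppose, for a contradiction, that

$$\Delta\le\delta^{D\ell+j+1}.\tag{11}$$

**Fixing the remote past.** Shift time so that $t$ becomes $\ell$. Condition on $y_{<0}$ and $v'_{<\ell}$. By Markov's inequality, the conditional law of $(z_0,x_0)$ is admissible with probability at least $3/4$. The conditional expected distance is at most $2\Delta$ with probability at least $1/2$. Fix a realization with both properties.

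Given $y_{0:\ell-1}=u$, the model now predicts a mixture of the laws $\mathcal N(\mu_k(u),\Sigma_k)$. Each $\mu_k$ is affine, and the weights are arbitrary.

**Choosing the recent past.** Set $S_k=(I+\Sigma_k)^{-1/2}$ and $a_k(u)=S_k\mu_k(u)$. Let $\beta_k$ be the largest absolute entry of the Jacobian of $a_k$, and call $k$ *steep* if $\beta_k>\delta^{-1/2}$.

For steep $k$ and uniform $u\in\mathcal U$, the event $|a_k(u)|\le\delta^{1/4}\beta_k$ has probability at most $\delta^{1/4}$. Since $K\delta^{1/4}<1$, we can fix a point $u\in\mathcal U$ outside all these events. For $|\theta|_\infty\le\delta$ we then have

$$|a_k(u+\theta)|\ge\tfrac12\delta^{-1/4}\ \ (k\text{ steep}),\qquad|a_k(u+\theta)-a_k(u)|\le D^2\ell\,\delta^{1/2}\ \ (\text{otherwise}).\tag{12}$$

**A test function that the model misses.** Let $f$ have degree at most $n+d_0$ and $\|f\|=1$. Expansion in Hermite polynomials gives

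$$f(x)e^{-|x|^2/4}=(\phi_f*\gamma)(x),\qquad\phi_f=\sum_{|\alpha|\le n+d_0}c_\alpha\partial^\alpha\gamma,\qquad\sum_\alpha|c_\alpha|\le\mathcal E .$$

The integral of $\phi_f$ against $\mathcal N(\mu,\Sigma_k)$ equals $G_{f,k}(S_k\mu)$, where

$$G_{f,k}=\det S_k\sum_\alpha c_\alpha(S_k\nabla)^\alpha\gamma .$$

We have $\|S_k\|\le1$, and Cramér's inequality gives $|\partial^\alpha\gamma(a)|\le\sqrt{\alpha!}\,e^{-|a|^2/4}$. Hence $|\phi_f|\le\mathcal E$, and all derivatives of $G_{f,k}$ of order at most $2j+2$ are bounded by $\mathcal Ee^{-|a|^2/4}$.

Call $f$ *hidden* if, for every $k$, all derivatives of $G_{f,k}$ of order at most $2j+1$ vanish at $a_k(u)$. These are $O(Kj^D)$ linear conditions on $f$. For large $c_1$, a dimension count gives a real polynomial $f_*$, with $\deg f_*\le n$ and $\|f_*\|=1$, such that $x^\alpha f_*$ is hidden for every $|\alpha|\le d_0$.

Let $f$ be any of these products. By (12), Taylor's theorem controls the components that are not steep, and Gaussian decay controls the steep ones. Whatever the mixture weights,

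$$\Big|\int\phi_f(y)\,q(dy\mid u+\theta)\Big|\le\mathcal E\delta^{j+1}\qquad(|\theta|_\infty\le\delta).\tag{13}$$

**Transfer to the SLDS.** We have $\langle f(x_\ell)\rangle_u=p(u)\,\mathbb E_p[\phi_f(y_\ell)\mid u]$, and the density $p(u)$ is at most one. Therefore (11) and (13) imply

$$\int_{|\theta|_\infty\le\delta}|\langle f(x_\ell)\rangle_{u+\theta}|\,d\theta\le\mathcal E\delta^{D\ell+j+1}.$$

Writing $x=(x_0,\dots,x_{\ell-1})$, we also have

$$e^{\theta^\top u+|\theta|^2/2}\langle f(x_\ell)\rangle_{u+\theta}=\langle e^{\theta^\top x}f(x_\ell)\rangle_u .$$

The Taylor remainder of $e^{\theta^\top x}$ after order $j$ is at most $\delta^{j+1}e^{2|x|_1}$. Moreover $e^{2|x|_1}\prod_s\gamma(u_s-x_s)\le\mathcal E$ and $|f(x_\ell)|e^{-|x_\ell|^2/4}\le\mathcal E$. After rescaling, the polynomial

$$\theta\mapsto\sum_{|\alpha|\le j}\frac{\delta^{|\alpha|}}{\alpha!}\langle x^\alpha f(x_\ell)\rangle_u\,\theta^\alpha$$

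thus has $L^1$ norm at most $\mathcal E\delta^{j+1}$ on $[-1,1]^{D\ell}$. Expansion in products of Legendre polynomials bounds each of its coefficients by $e^{O(j\ell)}$ times this norm. Hence

$$|\langle x^\alpha f(x_\ell)\rangle_u|\le\mathcal E\delta\qquad\text{for all }|\alpha|\le j.$$

Lemma 5 now gives $|\langle\mathbf 1\{z_{1:\ell}=\omega\}f_*(x_\ell)\rangle_u|\le\mathcal E\delta$ for every $\omega$. For large $c_2$, this contradicts Lemma 7.

So (11) is false, and Pinsker's inequality gives

$$\mathrm{KL}_t\ge\Delta^2/2\ge e^{-O(n\log^2n)}=\exp\big(-O(K^{1/D}\log^3K)\big).\qquad∎$$
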